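# The Price of Assigning Crowdsourced Classification Tasks Online

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester who crowdsources classification tasks must choose each worker's tasks before knowing who will arrive next. Ho, Jabbari, and Vaughan showed how to approach an offline error guarantee of $\epsilon$, losing a factor that grows like $\exp(\Theta(\sqrt{\ln(1/\epsilon)}))$ and setting aside unlucky arrival orders. We study the true loss when workers arrive in random order, their skills are visible on arrival, and all orders count toward the error. With $T$ task types and small enough $\epsilon$, every online algorithm without an advance sample of workers loses a factor of $\Omega(\sqrt T)$ on some task, even with unlimited labels. We give an algorithm that, with no limit on labels beyond the workers' capacities, loses only $T^{1/2+o(1)}$, independently of $\epsilon$. A simpler variant has average error at most $\epsilon/2$. The bounds extend to a limit on the expected number of labels.

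## 1. Introduction

Crowdsourced labels are noisy, so requesters collect several for each task and take a weighted vote. When tasks call for different skills, it matters who is asked. A worker who can identify both birds and plants should be spent on birds if botanists are plentiful, and on plants if ornithologists are. The requester may not yet know which is the case.

Ho et al. (2013) cast this as an online covering problem. A worker who is correct with probability $p$ contributes quality $(2p-1)^2$, and a task that collects quality $C=2\ln(1/\epsilon)$ is mislabeled with probability at most $\epsilon$. Their algorithm learns task weights from $\gamma m$ preliminary workers and applies them to $m$ more. For visible skills and a feasible sample, their Theorem 2 states that, with probability $1-\delta$ over the arrival order, the number of labels is near the offline optimum OPT and each task has error at most

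$$\epsilon\cdot\exp\big(3\ln(2/\delta)\sqrt{C/\gamma}\big).$$

The second factor is unbounded as $\epsilon\to0$. Moreover, the requester's overall risk includes $\delta$, and at $\delta=\epsilon$ the bound is vacuous.

We ask how small the overall risk can be when skills are visible. The benchmark is the error that quality $C$ guarantees offline, which has order $\epsilon/\sqrt C$. We show that the price of being online is governed by the number $T$ of task types.

- If $C\ge\ln^2T$, every algorithm without a preliminary sample exceeds the benchmark by a factor of $\Omega(\sqrt T)$ on some task of some instance. This includes algorithms that react to the answers they receive.
- A small sample barely lowers the exponent in the worst case over $\epsilon$. An algorithm that learns only from its sample can have error $\Omega(\epsilon^{6\sqrt\gamma})$.
- When only capacities limit the labels, the factor $T^{1/2+o(1)}$ is attainable with no sample.
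- If a bound $B\ge\mathrm{OPT}$ is known and the expected number of labels is limited to $\mathrm{OPT}+\eta B$, with $\eta\le1$, the optimal factor without a sample is $(T/\eta)^{1/2\pm o(1)}$ in the worst case over $\epsilon$ and $B$.

The dependence on $\epsilon$ disappears for the following reason. The quality that a task collects fluctuates noticeably only when individual workers are strong. Strong workers are also more informative than their quality records. Our analysis pays for the first effect with the second.

## 2. Related Work

Our model and covering condition come from Ho et al. (2013). For homogeneous tasks, Karger et al. (2014) found the minimax number of labels up to a constant factor, and Khetan & Oh (2016) treated tasks of unknown difficulty. Gao et al. (2016) obtained exact error exponents when all workers label all tasks. Massoulié & Xu (2016) found the asymptotic capacity of a known pool of experts. These results concern the exponent of the error, and do not isolate the cost of not knowing which workers will come.

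Learning dual variables from a sample goes back to Devanur & Hayes (2009). Later algorithms keep updating their decisions and have much better guarantees (Devanur et al., 2011; Kesselheim et al., 2014; Agrawal & Devanur, 2015; Gupta & Molinaro, 2016). On $n$ constraints of size $C$, these guarantees lose an additive term of order $\sqrt{C\ln n}$, which is unavoidable for online packing (Agrawal et al., 2014). Inserted into Hoeffding's inequality, such a loss again multiplies the error by a factor exponential in $\sqrt C$. We bound the error directly instead.

The closest lower bound is that of Hajiaghayi et al. (2022) for max-min allocation in random order. We borrow their construction, in which one agent has no private items and depends on a public pool. We make the private workers perfect and the public workers very weak, and add an argument that covers algorithms that react to answers.

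Our upper bounds use an exponential potential, as do Devanur et al. (2011) for independent arrivals. We handle random order by deleting one arrival and appealing to monotonicity, an idea from Karp et al. (1990) and Goel & Mehta (2008). What we add are monotone assignment rules whose potentials control the classification error and decay at the full offline rate.

Our rounding is assembled from known ideas. Rounding one binary digit at a time follows Lovász et al. (1986). Kulkarni et al. (2024) proved that vectors can be signed online with subgaussian sums. We include a constructive proof, based on the stationary Gaussian walks of Liu et al. (2022) and on a coupling of three walks that we recall from a 2026 preprint by Aden-Ali. We claim no novelty for that step.

## 3. The Model

There are $n$ tasks with unknown labels in $\{-1,1\}$, and $m$ workers. Worker $j$ accepts at most $M_j$ distinct tasks. She answers task $i$ correctly with probability $p_{i,j}$, independently of all other answers. Her *quality* on that task is $q_{i,j}=(2p_{i,j}-1)^2$. The tasks are partitioned into $T$ known, nonempty types, and $p_{i,j}$ depends on $i$ only through its type. Throughout, $C=2\ln(1/\epsilon)\ge2$. The letter $c$ denotes a positive absolute constant that may change between uses.

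**Feasibility:** An instance is *feasible* if there are values $y_{i,j}\in[0,1]$ with

$$\sum_i y_{i,j}\le M_j\quad\forall j,\qquad\qquad \sum_j q_{i,j}y_{i,j}\ge C\quad\forall i.$$

We write OPT for the minimum of $\sum_{i,j}y_{i,j}$ under these constraints. Wherever our lower bounds use feasibility, there is an integer solution.

**Arrivals:** An adversary chooses the workers, and they arrive in uniformly random order. The algorithm knows $m$ and $C$. When a worker arrives, it sees her capacity and skills and nothing else. It must finish with her before the next arrival. Skills are also visible in Section 5.1 of Ho et al., and lower bounds under this assumption remain valid when skills must be estimated.

**Error:** We write $\mathrm{err}_i$ for the probability that the output on task $i$ is wrong, maximized over the true labels. The probability covers the arrival order, the answers, and the algorithm's coins.

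**Preliminary samples:** Algorithms have no sample unless we say otherwise. With a *$\gamma$-sample*, the adversary chooses $m+\lfloor\gamma m\rfloor$ workers. The first $\lfloor\gamma m\rfloor$ to arrive are observed but label no tasks. Here $\mathrm{err}_i$ is the probability that the other $m$ workers form a feasible instance and task $i$ is mislabeled. The algorithm is therefore never charged for an infeasible draw.

## 4. An Offline Benchmark

Let $g(x)$ be the probability that a standard normal variable exceeds $\sqrt x$. We use three standard facts:

$$g(x)=\Theta\!\left(\frac{e^{-x/2}}{\sqrt{1+x}}\right),\qquad g(x+1)\ge c\,g(x),\qquad g(C-x)\ge e^{x/2}g(C)\ \ (0\le x\le C).\tag{1}$$

Our algorithms aggregate by a vote with weights $\ln(p_{i,j}/(1-p_{i,j}))$, breaking ties at random. Proofs of all lemmas and theorems are in the appendix.

**Lemma 1.** *Suppose that a task is labeled by a fixed set of workers with qualities $q_j$.*

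1. *The vote errs with probability at most $\frac12\prod_j\sqrt{1-q_j}$.*
2. *Let $A\ge1$, let $0\le a_j\le\min\{A,-\ln(1-q_j)\}$, and let $Z=\sum_j a_j$. The vote errs with probability at most $8Ae^{-Z/2}/\sqrt{1+Z}$.*

Taking $a_j=q_j$ shows that quality $C$ guarantees error $O(g(C))$. The next lemma shows that this cannot be improved for weak workers, even after a short adaptive phase.

**Lemma 2.** *Fix $Q>0$, and let $q>0$ be sufficiently small in terms of $Q$. A procedure must guess a uniformly random label from independent answers of quality $q$. It first requests answers adaptively, with expected total quality at most $K$. It then requests at most $Q/q$ more. Its error is at least $e^{-3K}g(Q)/3$.*

We therefore measure online algorithms against $g(C)=\Theta(\epsilon/\sqrt C)$. This is the worst-case guarantee of the covering condition. On a particular instance with strong workers, an offline assignment may do better.

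## 5. Lower Bounds in the Online Setting

### 5.1. Hiding a Task Type

Take one task of each type, and let all capacities be one. An *expert* has quality $1$ on one task and $0$ on the others. A *generalist* has the same very small quality on every task. One task $v$ has no experts, and each other task has $\lceil C\rceil$. The generalists together have just enough quality for $v$.

Offline, all generalists go to $v$. Online, $v$ cannot be told apart from tasks whose experts have not yet appeared. The ambiguity lasts for about a $(\ln T)/C$ fraction of the arrivals, so $v$ loses about $\ln T$ units of quality.

**Theorem 1.** *For every $T\ge2$ and every online algorithm, there is a feasible instance with $n=T$ and unit capacities in which*

$$\max_i\mathrm{err}_i\ \ge\ c\,g\big(CT^{-1/C}\big).$$

*In particular, if $C\ge\ln^2T$, then $\max_i\mathrm{err}_i\ge c\sqrt T\,g(C)$.*

The algorithm may use any number of labels, base its assignments on earlier answers, and aggregate in any way.

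### 5.2. Allowing a Preliminary Sample

A sample helps to identify $v$, but a small one does not help much.

**Theorem 2.** *Fix $\gamma\in(0,1/16)$. For all sufficiently large $T$, there is a value of $\epsilon$ for which every algorithm with a $\gamma$-sample has a population with $T$ task types in which*

$$\max_i\mathrm{err}_i\ \ge\ c\,T^{1/2-2\sqrt\gamma}\,g(C).$$

Say that an algorithm *learns once* if the tasks given to a worker depend only on the sample, the algorithm's coins, and that worker's skills, capacity, and arrival position. Assigning by fixed task weights is one example. Such algorithms lose in the exponent.

**Theorem 3.** *Let $\gamma\in(0,1)$. Every algorithm that learns once from a $\gamma$-sample has a population with $\lceil\gamma^{-1/2}\rceil$ task types in which $\max_i\mathrm{err}_i\ge c\,\epsilon^{6\sqrt\gamma}$.*

Neither theorem contradicts Ho et al., who assume that the sample is itself feasible for the scaled problem and exclude an event of probability $\delta$.

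### 5.3. Limiting the Number of Labels

A limit on labels raises the price, since the algorithm can no longer hire weak workers as a precaution.

**Theorem 4.** *Let $T\ge1$, $\eta\in(0,1]$, $R=T/\eta$, and $C\ge\ln^2R$. Let $B$ be sufficiently large in terms of these values. Suppose that an algorithm uses at most $\mathrm{OPT}+\eta B$ labels in expectation on every feasible instance with $T$ types and $\mathrm{OPT}\le B$. Then on one such instance,*

$$\max_i\mathrm{err}_i\ \ge\ c\sqrt{R/C}\;g(C).$$

At $C=\ln^2R$, the factor is $c\sqrt R/\ln R$.

## 6. Matching the Lower Bounds

### 6.1. Working with Fractional Assignments

The algorithm keeps a weight $x_i$ for each task. Giving an amount $y\in[0,1]$ of worker $j$ to task $i$ multiplies $x_i$ by $f_{i,j}(y)$. We use two update rules, each with a rate $\lambda$.

- **Rule A:** $\lambda=1/2$, $\ b_{i,j}=1-\sqrt{1-q_{i,j}}$, and $f_{i,j}(y)=1-b_{i,j}y$.
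- **Rule B:** $\lambda\in[2/3,1)$, $\ b_{i,j}=-\ln(1-\lambda q_{i,j})$, and $f_{i,j}(y)=e^{-b_{i,j}y}$.

A parameter $H\in(0,\infty]$ gives the number of labels that may be spent beyond OPT. We set $1/\infty=0$.

---

**Algorithm 1** Fractional Assignment

Input: $C$, $m$, $H$, an update rule, and positive values $w_i$ with $\sum_iw_i=1$.

Set $x_i\leftarrow w_i$. Draw $m$ independent uniform times in $[0,1]$ and give them to the arrivals in increasing order. When worker $j$ arrives at time $t$:

1. For $z\ge0$, let $y_i(z)$ be the least $y\in[0,1]$ with $b_{i,j}x_if_{i,j}(y)\le z$, or $1$ if there is none.
2. Find the least $z\ge\nu(t)=e^{-\lambda Ct}/H$ with $\sum_iy_i(z)\le M_j$.
3. Set $y_{i,j}\leftarrow y_i(z)$ and $x_i\leftarrow x_if_{i,j}(y_{i,j})$ for all $i$.

---

**Lemma 3.** *On a feasible instance, under either rule, the assignment and final weights of Algorithm 1 satisfy*

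$$e^{\lambda C}\,\mathbb E\sum_ix_i+\frac1H\,\mathbb E\sum_{i,j}y_{i,j}\ \le\ 1+\frac{\mathrm{OPT}}H.$$

The proof shows that deleting a worker can only raise the weights. As a result, the workers still to come reduce the expected weights at least as quickly as the offline rate requires. No concentration bound is needed.

Under Rule A, rounding each worker independently loses nothing. This gives a bound with explicit constants.

**Theorem 5.** *For every $H\in(0,\infty]$, there is an online algorithm that, on every feasible instance, uses at most $\mathrm{OPT}+H$ labels in expectation and satisfies*

$$\frac1n\sum_i\mathrm{err}_i\ \le\ \frac\epsilon2\left(1+\frac{\mathrm{OPT}}H\right).$$

### 6.2. Rounding Across Workers

For the worst task, this argument would lose a factor of $T$. Rule B does better, because for $\lambda$ near $1$ its weights track the square of the error. It requires a rounding whose errors do not accumulate.

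**Lemma 4.** *Let $A\ge1$. Suppose that fractional assignments $y_{i,j}$ respecting the capacities, and values $a_{i,j}\in[0,A]$, are fixed in advance and revealed one worker at a time. They can be rounded online to values $Y_{i,j}\in\{0,1\}$ respecting the capacities, so that $\mathbb EY_{i,j}\le y_{i,j}$ and, for all $i$ and $\beta\in[0,1]$,*

$$\mathbb E\exp\Big(\beta\sum_ja_{i,j}(y_{i,j}-Y_{i,j})\Big)\le e^{73A^2}.$$

### 6.3. Combining the Pieces

**Theorem 6.** *For every $\xi\in(0,1/3]$ and $H\in(0,\infty]$, there is an online algorithm that, on every feasible instance, uses at most $\mathrm{OPT}+H$ labels in expectation and satisfies*

$$\max_i\mathrm{err}_i\ \le\ e^{O(\ln^2(1/\xi))}\left(T\Big(1+\frac{\mathrm{OPT}}H\Big)\right)^{1/2+2\xi}g(C).$$

*The implied constant is absolute, and the assignments do not depend on the answers.*

With $H=\infty$ and $\xi=1/(3+\ln T)$, the error is $T^{1/2+o(1)}g(C)$, where the $o(1)$ depends only on $T$. This matches the exponent in Theorem 1. With $H=\eta B$ and $\xi=1/(3+\ln R)$, the error is $R^{1/2+o(1)}g(C)$ whenever $\mathrm{OPT}\le B$. This matches the exponent in Theorem 4 at $C=\ln^2R$.

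For a comparison with Ho et al., fix $\xi$ and take $H=n$. Since $\mathrm{OPT}\ge nC$, the competitive ratio is at most $1+1/C$. The error exceeds $g(C)$ by a factor of $O((TC/\bar q)^{1/2+2\xi})$, where $\bar q=nC/\mathrm{OPT}$ is the average quality in the optimal assignment. No preliminary workers are hired and no arrival orders are excluded. Our bound on labels holds in expectation, whereas theirs holds with probability $1-\delta$. Unlike those of Theorem 5, the constants in Theorem 6 are large.

## 7. Conclusion

With visible skills, no sample, and small $\epsilon$, online arrival multiplies the worst-case error by the square root of the number of task types, up to a factor of $\exp(O((\ln\ln T)^2))$. We do not know whether this last factor can be removed. We also leave open the exact price when $C$ is comparable to $\ln T$, when the sample is large, or when the limit on labels must hold in every run. Extending the upper bounds to estimated skills would require charging unlucky gold standard answers to the error as well.

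## References

Agrawal, S. and Devanur, N. Fast algorithms for online stochastic convex programming. In *SODA*, 2015.

Agrawal, S., Wang, Z., and Ye, Y. A dynamic near-optimal algorithm for online linear programming. *Operations Research*, 2014.

Devanur, N. and Hayes, T. The adwords problem: Online keyword matching with budgeted bidders under random permutations. In *ACM EC*, 2009.

Devanur, N., Jain, K., Sivan, B., and Wilkens, C. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. In *ACM EC*, 2011.

Gao, C., Lu, Y., and Zhou, D. Exact exponent in optimal rates for crowdsourcing. In *ICML*, 2016.

Goel, G. and Mehta, A. Online budgeted matching in random input models with applications to adwords. In *SODA*, 2008.

Gupta, A. and Molinaro, M. How the experts algorithm can help solve LPs online. *Mathematics of Operations Research*, 2016.

Hajiaghayi, M., Khani, M., Panigrahi, D., and Springer, M. Online algorithms for the Santa Claus problem. In *NeurIPS*, 2022.

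Ho, C.-J., Jabbari, S., and Vaughan, J. W. Adaptive task assignment for crowdsourced classification. In *ICML*, 2013.

Karger, D., Oh, S., and Shah, D. Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*, 2014.

Karp, R., Vazirani, U., and Vazirani, V. An optimal algorithm for on-line bipartite matching. In *STOC*, 1990.

Kesselheim, T., Radke, K., Tönnis, A., and Vöcking, B. Primal beats dual on online packing LPs in the random-order model. In *STOC*, 2014.

Khetan, A. and Oh, S. Achieving budget-optimality with adaptive schemes in crowdsourcing. In *NIPS*, 2016.

Kulkarni, J., Reis, V., and Rothvoss, T. Optimal online discrepancy minimization. In *STOC*, 2024.

Liu, Y. P., Sah, A., and Sawhney, M. A Gaussian fixed point random walk. In *ITCS*, 2022.

Lovász, L., Spencer, J., and Vesztergombi, K. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 1986.

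Massoulié, L. and Xu, K. On the capacity of information processing systems. In *COLT*, 2016.

Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A. Appendix

### A.1. Proof of Lemma 1

The vote is the Bayes rule for a uniform label, and by symmetry its error is the same for both labels. Let $P_\pm$ be the laws of the answers under the two labels. The error is

$$\tfrac12\sum\min(P_+,P_-)\le\tfrac12\sum\sqrt{P_+P_-}=\tfrac12\prod_j\sqrt{1-q_j}.$$

For the second part, assume $Z>0$, since otherwise the claim is trivial. By flipping answers and adding independent noise, we can make worker $j$ correct with probability $(1+\sqrt{1-e^{-a_j}})/2$. This cannot lower the Bayes error.

Define $h_j\ge0$ by $\cosh h_j=e^{a_j/2}$. Worker $j$ is now right or wrong with probability $\frac12e^{-a_j/2}e^{\pm h_j}$. Let $X=\sum_jh_js_j$ for independent uniform signs $s_j$. The error is then at most

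$$e^{-Z/2}\,\mathbb E\big[e^X\mathbf 1\{X\le0\}\big].$$

We have $h_j^2\ge a_j$ and $h_j\le a_j/2+\ln2\le1.2A$. Thus $X$ has standard deviation $\sigma\ge\sqrt Z$. By the Berry–Esseen theorem, its distribution function is within $\sum_jh_j^3/\sigma^3\le1.2A/\sigma$ of the corresponding normal one. Every interval of length one therefore has probability at most $3A/\sigma$.

Summing over the intervals $(-r-1,-r]$ for $r=0,1,\ldots$ bounds the expectation by $\min\{1,5A/\sqrt Z\}\le8A/\sqrt{1+Z}$. □

### A.2. Proof of Lemma 2

We may give the procedure exactly $\lfloor Q/q\rfloor$ fresh answers in the second phase. Let $P_\pm$ and $P'_\pm$ be the laws of the two phases. The error is at least

$$\tfrac12\sum\min(P_+P'_+,\,P_-P'_-)\ \ge\ \Big(\sum\min(P_+,P_-)\Big)\Big(\tfrac12\sum\min(P'_+,P'_-)\Big).$$

The last factor is the error of a majority vote in the second phase. By the central limit theorem, it tends to $g(Q)$ as $q\to0$.

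One answer has KL divergence $2\sqrt q\,\operatorname{artanh}\sqrt q$, which is at most $3q$ for small $q$. By the chain rule, the average of $\mathrm{KL}(P_+\|P_-)$ and $\mathrm{KL}(P_-\|P_+)$ is at most $3K$. The Bretagnolle–Huber inequality states that $\sum\min(P,P')\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov, 2009, Lemma 2.6). The first factor is therefore at least $e^{-3K}/2$. □

### A.3. Proofs of Theorems 1 and 2

Both follow from one lemma, in which $\gamma=0$ means that there is no sample.

**Lemma 5.** *Let $\gamma\in[0,1]$, let $T\ge2$, and let $k\ge C$ be an integer. Suppose that, with probability at least $3/4$, $T-1$ independent $\mathrm{Bin}(k,1/(1+\gamma))$ variables are all at least $C$. Then every algorithm with a $\gamma$-sample has a population with $n=T$ and unit capacities in which*

$$\max_i\mathrm{err}_i\ge c\,g\big((1+\gamma)\,C\,T^{-1/(k-1)}\big).$$

*Proof.* Choose the task $v$ and all true labels uniformly. Each task other than $v$ has $k$ experts. There are $N$ generalists, each correct on every task with probability $(1+\sqrt q)/2$, where $q=(1+\gamma)(C+1)/N$. We let $N\to\infty$ along values for which the population size has the form $m+\lfloor\gamma m\rfloor$.

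Generate the arrival order from independent uniform times in $[-\gamma,1]$. We may reveal each worker's time to the algorithm when she arrives. Define $t$ by

$$1-t=(1+\gamma)T^{-1/(k-1)}.$$

**Step 1: Little quality reaches $v$ before time $t$.** Call a task *silent* at time $s$ if no expert for it has arrived. Task $v$ is always silent. Each other task is silent independently with probability $\pi(s)=((1-s)/(1+\gamma))^k$.

The observed history has the same likelihood for every choice of $v$ in the silent set. Given that history, $v$ is therefore uniform on the set. A generalist who arrives at time $s$ is assigned to $v$ with probability at most

$$\mathbb E\,\frac1{1+\mathrm{Bin}(T-1,\pi(s))}\le\frac1{T\pi(s)}.$$

The expected quality given to $v$ before time $t$ is thus at most

$$(C+1)\int_{-\gamma}^t\frac{ds}{T\pi(s)}\ \le\ \frac{(C+1)(1+\gamma)}{k-1}\ \le\ 6.$$

**Step 2: Passing from quality to error.** Let $\omega$ consist of all the randomness except the label of $v$ and the generalists' answers on $v$. Consider three events determined by $\omega$.

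1. The expected quality given to $v$ before time $t$, conditional on $\omega$, is at most $24$. By Markov's inequality, this has probability at least $3/4$.
2. The generalists arriving after time $t$ have total quality at most $C(1-t)+3$. By the law of large numbers, this has probability $1-o(1)$.
3. The workers outside the sample form a feasible instance. The time at which the sample ends tends to $0$ in probability. Hence the remaining generalists have total quality tending to $C+1$, and the numbers of remaining experts tend to the binomial variables in the statement. This event has probability at least $3/4-o(1)$.

For large $N$, all three hold with probability at least $1/3$. Given such an $\omega$, Lemma 2 applies with $K=24$ and $Q=C(1-t)+3$. By (1), the probability that the instance is feasible and $v$ is mislabeled is at least $c\,g(C(1-t))$. Some fixed choice of $v$ and of the labels attains this average. □

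For Theorem 1, take $\gamma=0$ and $k=\lceil C\rceil$. The instance is always feasible, and $k-1<C$ gives the first bound. If $C\ge\ln^2T$, then

$$C-CT^{-1/C}\ge\ln T-\frac{\ln^2T}{2C}\ge\ln T-\frac12,$$

and (1) gives the second.

For Theorem 2, take $k=\lceil(\ln T)/\sqrt\gamma\rceil$ and $C=(1-2\gamma)k-2\ln T$. If $X\sim\mathrm{Bin}(k,\gamma/(1+\gamma))$, then $\mathbb Ee^X\le e^{2\gamma k}$, so $\Pr(X>k-C)\le T^{-2}$. A union bound verifies the hypothesis of Lemma 5 for large $T$. As $T\to\infty$,

$$\frac C{\ln T}\to\frac{1-2\gamma-2\sqrt\gamma}{\sqrt\gamma}\ge\frac{1-2.5\sqrt\gamma}{\sqrt\gamma},\qquad t\to1-(1+\gamma)e^{-\sqrt\gamma}\ge\sqrt\gamma\,(1-1.5\sqrt\gamma).$$

The product of the two right-hand sides is strictly larger than $1-4\sqrt\gamma$. For large $T$, (1) now gives

$$g(C(1-t))\ge e^{Ct/2}g(C)\ge T^{1/2-2\sqrt\gamma}g(C).\qquad\square$$

### A.4. Proof of Theorem 3

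Use the population of Lemma 5 with $T=\lceil\gamma^{-1/2}\rceil$ and $k=\lceil C\rceil$. As $N\to\infty$, the probability that the sample contains no expert tends to

$$(1+\gamma)^{-k(T-1)}\ge e^{-\sqrt\gamma(C+1)}\ge c\,\epsilon^{2\sqrt\gamma}.$$

Condition on this event. For large $N$, the remaining generalists have total quality between $C$ and $C+2$, so the instance is feasible.

The sample and the generalists' positions are independent of $v$. Since the algorithm learns once, so are the generalists' assignments. By Markov's inequality, with probability at least $1/2$ task $v$ receives quality at most $2(C+2)/T\le2\sqrt\gamma\,C+4$.

The assignments do not depend on answers, so Lemma 2 applies with $K=0$. By (1), $g(x)\ge ce^{-x}$. The conditional error is therefore at least $c\,e^{-2\sqrt\gamma C}=c\,\epsilon^{4\sqrt\gamma}$. Multiplying by the probability of the event proves the theorem. □

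### A.5. Proof of Theorem 4

Take $n=T$, unit capacities, uniform labels, $k=\lceil C\rceil$, and $N=\lfloor B/2\rfloor$. In instance $I_0$, every task has $k$ experts. It also has $N$ weak workers, with quality $C/N$ on that task and $0$ elsewhere. There are $U$ further workers of quality $0$ on all tasks. Instance $I_v$ replaces the experts of task $v$ by $k$ more workers of quality $0$.

All these instances are feasible and have the same $m$. For large $B$, they satisfy $\mathrm{OPT}\le N+Tk\le B$. If $R\le k$, applying Lemma 2 to $I_v$ with $K=0$ and $Q=C$ proves the claim. Otherwise, use uniform arrival times in $[0,1]$ and define $t\in(0,1)$ by $(1-t)^k=k/R$.

On $I_0$, the algorithm uses at most $Tk+\eta B\le2\eta B$ labels in expectation. Some task $v$ therefore receives at most $2\eta B/T$ labels in expectation. This task is silent at time $t$ with probability $k/R$. Conditional on its silence, the expected quality it has received by then is at most

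$$\frac CN\cdot\frac{2\eta B}T\cdot\frac Rk\le5.$$

Up to time $t$, this conditional process differs from $I_v$ only in the number of zero-quality arrivals. That number is $\mathrm{Bin}(U,t)$ in one and $\mathrm{Bin}(U+k,t)$ in the other. Their total variation distance tends to zero as $U\to\infty$, and the quality given to $v$ is at most $C$ in both processes. For large $U$, the expected quality given to $v$ before time $t$ in $I_v$ is thus at most $6$.

Step 2 of Lemma 5 now applies, with the weak workers of $v$ in place of the generalists. It gives $\mathrm{err}_v\ge c\,g(C(1-t))$. Since $k\ge\ln^2R$,

$$Ct\ge kt-1\ge\ln(R/k)-\frac{\ln^2(R/k)}{2k}-1\ge\ln(R/k)-\frac32.$$

The theorem follows from (1) and $k\le2C$. □

### A.6. Proof of Lemma 3

Consider one worker at a fixed time, and drop her index. Each $y_i(z)$ is continuous and nonincreasing. The chosen values therefore satisfy

$$y_i>0\Rightarrow b_ix_if_i(y_i)\ge z,\qquad y_i<1\Rightarrow b_ix_if_i(y_i)\le z,\qquad z>\nu\Rightarrow\sum_iy_i=M.\tag{2}$$

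Also, $y_i>0$ implies $b_i>0$.

**Step 1: The update preserves order.** Let $x\ge x'$ coordinatewise, and let $(y,z)$ and $(y',z')$ be the corresponding choices. Suppose that $x_if_i(y_i)<x'_if_i(y'_i)$ for some $i$. Then $y_i>y'_i$, and (2) gives

$$\nu\le z\le b_ix_if_i(y_i)<b_ix'_if_i(y'_i)\le z'.$$

Hence $\sum_ly'_l=M\ge\sum_ly_l$, so $y'_l>y_l$ for some $l$. Applying (2) to $l$ gives

$$z'\le b_lx'_lf_l(y'_l)\le b_lx_lf_l(y_l)\le z,$$

a contradiction. The updated weights are therefore ordered in the same way as $x$ and $x'$.

**Step 2: The update competes with the offline choice.** We claim that for every $i$,

$$x_i(1-f_i(y_i))-zy_i\ \ge\ \max\{0,\ \lambda q_ix_i-z\}.\tag{3}$$

Under Rule B, (2) says that $y_i$ maximizes the concave function $x_i(1-f_i(y))-zy$ on $[0,1]$. Comparing with $y=0$ and $y=1$ gives (3).

Under Rule A, the left side is $(b_ix_i-z)y_i$, which is nonnegative by (2). Also by (2), and because $q_i=2b_i-b_i^2$,

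$$b_ix_iy_i+z(1-y_i)\ge b_ix_i\big(1-b_iy_i(1-y_i)\big)\ge b_ix_i(1-b_i/2)=q_ix_i/2.$$

This proves (3).

Let $y^*$ be this worker's part of a fixed optimal offline solution. The right side of (3) is at least $y_i^*(\lambda q_ix_i-z)$. By (2), we also have $(z-\nu)\sum_iy_i\ge(z-\nu)\sum_iy^*_i$. Summing over $i$ and adding this inequality gives

$$\sum_ix_i(1-f_i(y_i))-\nu\sum_iy_i\ \ge\ \sum_iy^*_i(\lambda q_ix_i-\nu).\tag{4}$$

**Step 3: Averaging over the order.** Since the order is uniform, the times given to the workers are independent and uniform on $[0,1]$. Let $x(t)$ be the weights at time $t$. Let $x^{-j}(t)$ be the weights when worker $j$ is deleted and all other times are kept. An update never raises a weight, so Step 1 implies $x^{-j}(t)\ge x(t)$.

Let $G_j(t)$ be the expected drop in total weight caused by $j$, given that her time is $t$. Let $N_j(t)$ be her expected total assignment under the same condition. The state she meets is $x^{-j}(t)$, which is independent of her own time. Put $\phi(t)=\mathbb E\sum_ix_i(t)$. Then

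$$\phi(t)=1-\int_0^t\sum_jG_j(s)\,ds.$$

By (4) and feasibility, for almost every $t$,

$$-\phi'(t)-\nu(t)\sum_jN_j(t)\ \ge\ \lambda\sum_{i,j}q_{i,j}y^*_{i,j}\,\mathbb Ex_i^{-j}(t)-\nu(t)\,\mathrm{OPT}\ \ge\ \lambda C\phi(t)-\nu(t)\,\mathrm{OPT}.$$

Multiplying by $e^{\lambda Ct}$ gives

$$\big(e^{\lambda Ct}\phi(t)\big)'+\frac1H\sum_jN_j(t)\le\frac{\mathrm{OPT}}H.$$

Integrating over $[0,1]$ completes the proof. □

### A.7. Proof of Theorem 5

Run Algorithm 1 with Rule A and $w_i=1/n$. For worker $j$, place half-open intervals of lengths $y_{i,j}$ end to end. Select the tasks whose intervals meet $\theta_j+\mathbb Z$, where $\theta_j$ is a fresh uniform point of $[0,1)$. This selects at most $M_j$ tasks, and selects task $i$ with probability $y_{i,j}$.

Condition on the order and times. By Lemma 1 and independence across workers, the error on task $i$ is at most

$$\frac12\prod_j(1-b_{i,j}y_{i,j})=\frac{nx_i}2.$$

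Both claims now follow from Lemma 3. □

### A.8. Proof of Lemma 4

We first give the signing procedure credited in Section 2.

**Lemma 6.** *A fixed sequence of vectors of Euclidean norm at most one can be given mean-zero signs online so that their signed sum is a sum of six, possibly dependent, standard Gaussian vectors.*

*Proof.* Start three walks at standard Gaussian vectors, and let $\varphi$ be the standard Gaussian density. On receiving $u$, a walk at $W$ takes the step $\pm u$ with probability

$$\alpha_\pm=\tfrac13\min\{1,\varphi(W\pm u)/\varphi(W)\},$$

and otherwise stays. This is a Metropolis step, so each walk remains standard Gaussian. By symmetry, the sign of its step has mean zero.

The two density ratios have product $e^{-\|u\|^2}\ge1/4$, so $\alpha_++\alpha_-\ge1/3$. Thus $(\alpha_+,\alpha_-)$ is a convex combination of $(\frac13,0)$, $(0,\frac13)$, and $(\frac13,\frac13)$. For each walk, draw one of these pairs according to that combination. Call the walk *two-sided* if it draws the last pair, and let $r$ be the number of two-sided walks.

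With probability $r/6$, all three walks move. One-sided walks use their only available sign, and the others act as follows.

- If $r=1$, the two-sided walk takes the sign opposite to that of one of the others.
- If $r=2$, the two-sided walks take opposite signs.
- If $r=3$, the signs form a uniformly random nonconstant pattern.

This uses no sign of any walk with more than its prescribed probability. For each walk and sign, let that walk move alone with the probability left over. These outcomes have total probability $r/6+(3+r)/3-r/2=1$.

In every outcome the signs of the steps add to $\pm1$, and we give $u$ this sign. The signed sum equals the three final positions minus the three initial positions. □

To prove Lemma 4, choose $d$ with $2^d\ge m$ and round every $y_{i,j}$ down to a multiple of $2^{-d}$. This lowers $\sum_ja_{i,j}y_{i,j}$ by at most $A$. Keep an independent copy of the procedure in Lemma 6 for each level $h=1,\ldots,d$.

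When worker $j$ arrives, process the levels from $d$ down to $1$. At level $h$, pair up her entries that are odd multiples of $2^{-h}$, leaving at most one unpaired. For a pair $(i,l)$, submit the vector $(a_{i,j}e_i-a_{l,j}e_l)/(2A)$ to that level's procedure, where $e_i$ is the $i$th unit vector. If it returns the sign $s$, add $s2^{-h}$ to entry $i$ and subtract the same amount from entry $l$. Treat an unpaired entry in the same way, omitting $l$.

All entries stay in $[0,1]$ and become multiples of $2^{-(h-1)}$. Their total changes only if there is an unpaired entry. In that case the total was an odd multiple of $2^{-h}$, and so was at most $M_j-2^{-h}$. The capacity is therefore respected, and the final entries $Y_{i,j}$ are integers.

The vectors submitted at level $h$ depend only on the input and on the procedures at levels above $h$. Lemma 6 thus applies at level $h$ conditionally on those procedures. All signs have mean zero, so $\mathbb EY_{i,j}\le y_{i,j}$.

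Let $D_i$ be the total change in $\sum_ja_{i,j}y_{i,j}$ over all levels. It is a linear combination of standard normal variables, with absolute coefficients summing to at most $6\cdot2A\sum_h2^{-h}\le12A$. By convexity, $\mathbb Ee^{-\beta D_i}\le e^{72A^2}$, whatever their dependence. The initial rounding contributes a further factor of at most $e^A\le e^{A^2}$. □

### A.9. Proof of Theorem 6

Run Algorithm 1 with Rule B and $\lambda=1-\xi$. If the type of task $i$ contains $n_\tau$ tasks, set $w_i=1/(Tn_\tau)$. Round by Lemma 4 with

$$a_{i,j}=b_{i,j}/\lambda,\qquad A=\ln(1/\xi)/\lambda.$$

The fractional assignment does not depend on the rounding, so Lemma 4 applies conditionally on the order and times. The bound on labels follows from Lemma 3.

Let $L_i=\sum_ja_{i,j}y_{i,j}$, so that the final weight is $x_i=w_ie^{-\lambda L_i}$. Algorithm 1 treats tasks of the same type identically, so $L_i$ is constant on each type. Writing $\rho=T(1+\mathrm{OPT}/H)$, Lemma 3 gives

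$$\mathbb E\,e^{\lambda(C-L_i)}\le\rho\qquad\text{for every }i.\tag{5}$$

Fix a task $i$, and put $Z=\sum_ja_{i,j}Y_{i,j}$ and $u=\max\{0,C-Z\}$. Since $(1-q)^\lambda\le1-\lambda q$, we have $a_{i,j}\le-\ln(1-q_{i,j})$. The assignments do not depend on the answers, so the second part of Lemma 1 applies conditionally on them.

We have $(1+Z)(1+u)\ge C$ and $1+u\le e^{\xi u}/\xi$. With $\beta=(1+\xi)/2$, it follows that

$$\mathrm{err}_i\ \le\ 8A\,\mathbb E\frac{e^{-Z/2}}{\sqrt{1+Z}}\ \le\ \frac{8A}{\sqrt\xi}\cdot\frac\epsilon{\sqrt C}\cdot\mathbb Ee^{\beta u}.$$

Because $\xi\le1/3$, we have $\beta\le\lambda$ and $\beta/\lambda\le1/2+2\xi$. Lemma 4, Jensen's inequality, and (5) now give

$$\mathbb Ee^{\beta u}\ \le\ 1+\mathbb E\big[e^{\beta(C-L_i)}e^{\beta(L_i-Z)}\big]\ \le\ 1+e^{73A^2}\rho^{\beta/\lambda}\ \le\ 2e^{73A^2}\rho^{1/2+2\xi}.$$

Finally, $A\le\frac32\ln(1/\xi)$, and $\epsilon/\sqrt C=O(g(C))$ by (1). □
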